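\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\M}{\set{M}}
\newcommand{\Pa}{\set{P}}
\newcommand{\E}{\set{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\grad}{\mathrm{grad}\,}

\begin{document}

\title{Global Convergence to Closed Paths Without Stability: Obstacles, Knots and the Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
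A closed path cannot be globally asymptotically stable unless the configuration space is homotopy equivalent to a circle. This leaves open whether every trajectory can nevertheless converge to the path. We study this question for autonomous systems on connected oriented manifolds, with no stability assumption, and answer it in three settings. First, in dimension at least four, a contractible simple closed path is a periodic orbit attracting every trajectory of some smooth vector field if and only if the manifold is the interior of a compact manifold with zero Euler characteristic. Second, in the plane with a finite number $k\ge2$ of disjoint disk obstacles, a closed path can be followed from every initial state by some dissipative autonomous vehicle, with any finite number of internal states, if and only if it is contractible. The same holds in the interior of any compact manifold whose fundamental group is torsion-free, hyperbolic and not cyclic. Third, we classify the knots in closed three-manifolds that can be periodic orbits attracting every trajectory of a smooth vector field, apart from the knots of rational genus zero. For the three-sphere and the rotation group no case is left out. Up to isotopy, the only such path in $\Sp^3$ is the unknot, and those in $SO(3)$ are the trivial knot and the circle of rotations about a fixed axis.
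\end{abstract}

\section{Introduction}

A guiding vector field assigns a desired velocity to each point of a configuration space, so that trajectories approach a given path and then travel along it \cite{goncalves,kapitanyuk}. When the path is closed, topology restricts the initial conditions for which this can succeed. Yao, Lin, Anderson and Cao \cite{yao} defined such fields on Riemannian manifolds. Under their standing assumptions they showed that the path is asymptotically stable, and they deduced from \cite{moulay} that its domain of attraction has the homotopy type of a circle. Their fields therefore cannot converge globally on $\R^n$, on the two-torus or on $SO(3)$. They also conjectured that obstacles prevent any autonomous system from bringing a vehicle to a desired configuration from all initial configurations \cite[Conjecture 2]{yao}.

The homotopy argument needs Lyapunov stability. Convergence alone allows a trajectory that starts near the path to make a long excursion before it returns. The difference matters: on $SO(3)$, an elementary vector field drives every trajectory to one closed path (Example~\ref{ex_jordan}). We therefore ask: \emph{which closed paths, on which configuration spaces, can attract every trajectory?} The difficulty is that convergence need not be uniform. The flow then does not deform the space onto the path, and the homotopy type of the space need not resemble that of a circle.

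Several earlier results are related to this question. Unstable attractors that are isolated in Conley's sense are studied in \cite{athanassopoulos,sanchez}; we do not assume isolation. Wilson \cite{wilson66} constructed nonsingular flows with finitely many minimal sets. Asimov \cite{asimov} proved that closed manifolds of dimension at least four with zero Euler characteristic carry nonsingular Morse--Smale flows, and Morgan \cite{morgan} showed that this fails in dimension three. A Morse--Smale flow of this kind has several closed orbits, all hyperbolic, whereas we need exactly one, which may be arbitrarily degenerate. In the control literature, global convergence in $\R^n$ is obtained by adding a virtual coordinate \cite{yaosf}. Our obstruction for obstacles also applies to dynamic extensions, provided that they are dissipative.

\subsection{Contributions}

The first contribution is an existence theorem. In dimension $n\ge4$, a contractible simple closed path can attract every trajectory if and only if the manifold is the interior of a compact manifold with zero Euler characteristic (Theorem~\ref{thm_high}). The idea of trading pairs of critical points for critical circles is Asimov's \cite{asimov}. We make all these trades inside one region with a circle symmetry, which lets us merge the resulting circles into a single path.

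The second contribution is an obstruction that survives the loss of stability. Suppose that the fundamental group maps onto a non-elementary relatively hyperbolic group, and that a quasimorphism of this group is nonzero on the path. Then no dissipative autonomous vehicle follows the path from every initial state (Theorem~\ref{thm_group}). This settles the closed-path version of \cite[Conjecture 2]{yao} for such vehicles in the plane with two or more disk obstacles: it holds for non-contractible paths and fails for contractible ones (Corollary~\ref{cor_obstacles}).

The third contribution concerns closed oriented three-manifolds. Their Euler characteristic always vanishes, but knotting is a strong obstruction. A knot that does not have rational genus zero can attract every trajectory if and only if its exterior has a specific product structure (Theorem~\ref{thm_three}). For $\Sp^3$ and $SO(3)$ we also settle the knots of rational genus zero, and obtain a complete list (Corollary~\ref{cor_so3}).

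\subsection{Paper structure}

Section~\ref{sec_problem} defines global following. Section~\ref{sec_construction} constructs the vector fields. Section~\ref{sec_obstruction} proves the obstruction from the fundamental group, and Section~\ref{sec_knots} treats dimension three. Section~\ref{sec_examples} gives examples.

\subsection{Preliminaries on groups and three-manifolds}

A \emph{quasimorphism} of a group $G$ is a function $q:G\to\R$ such that, for some constant $\Delta$,
\[
|q(ab)-q(a)-q(b)|\le\Delta,\qquad q(a^k)=kq(a)
\]
for all $a,b\in G$ and $k\in\Z$. (Homogeneity is thus part of our definition.) Quasimorphisms are invariant under conjugation and additive on abelian subgroups \cite{scl}. In particular, they vanish on elements that are conjugate to their inverses. If $G$ is finitely generated, with word length $|\cdot|$, then $|q(a)|\le C|a|$ for some $C$.

Fix $\kappa\in(0,1)$. The \emph{Floyd metric} $d_\kappa$ on the Cayley graph of $G$ gives length $\kappa^r$ to each edge at word distance $r$ from the identity. Following a word geodesic shows that
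\begin{equation}\label{eq_floyd}
d_\kappa(a,b)\le l\,\kappa^{|a|-l}\quad\text{whenever } |a^{-1}b|\le l .
\end{equation}
The points added in the metric completion form the \emph{Floyd boundary} $\partial_\kappa G$. Left translations extend continuously to it.

Below, \emph{relatively hyperbolic} means finitely generated, not virtually cyclic, and hyperbolic relative to a finite, possibly empty, family of proper subgroups. Examples are the non-cyclic torsion-free hyperbolic groups, and the free products of two nontrivial finitely generated groups other than $\Z_2*\Z_2$. We write $\chi$ for the Euler characteristic. We use the following results.

\begin{fact}[\cite{gerasimov}]\label{fact_floyd}
If $G$ is relatively hyperbolic, then for some $\kappa$ there is a continuous equivariant map from $\partial_\kappa G$ to the Bowditch boundary of $G$. Since $G$ fixes no point of the latter, it fixes no point of $\partial_\kappa G$. We always use such a $\kappa$.
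\end{fact}

\begin{fact}[\cite{calegarifujiwara}]\label{fact_qm}
For each element $g\ne1$ of a torsion-free hyperbolic group there is a quasimorphism $q$ with $q(g)\neq0$.
\end{fact}

\begin{fact}\label{fact_jsj}
A compact oriented irreducible three-manifold bounded by an incompressible torus is cut by its JSJ tori into hyperbolic and Seifert fibered pieces \cite{afw}. If a hyperbolic piece occurs, the fundamental group is relatively hyperbolic \cite[Corollary E]{bigdely}. Otherwise the manifold is a \emph{graph manifold}, and the fibers on the two sides of a JSJ torus are not parallel.
\end{fact}

\begin{fact}[\cite{thurston,jiangguo}]\label{fact_nielsen}
Let $R$ be an orientation-preserving diffeomorphism of a compact connected oriented surface $\set S$ with $\chi(\set S)<0$, whose mapping torus is a graph manifold. Then $R$ is isotopic to a map $R_0$ with the following properties. It preserves a possibly empty family of disjoint essential annuli, no two parallel and none parallel to the boundary. A power $R_0^k$ is a nontrivial twist on each annulus and the identity on each complementary component $\set S_i$. Each $\set S_i$ is a Nielsen fixed point class of $R_0^k$, of index $\chi(\set S_i)\ne0$. Consequently, if a lift of $R_0^k$ to the universal cover is the identity on a component over $\set S_i$, then the corresponding lift of $R^k$ has a fixed point.
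\end{fact}

\begin{fact}[Brouwer; see \cite{brown}]\label{fact_brouwer}
An orientation-preserving homeomorphism of the plane with a periodic point has a fixed point.
\end{fact}

\section{Global following of closed paths}\label{sec_problem}

\subsection{Vector fields on the configuration space}

\begin{assump}
The configuration space $\M$ is a connected oriented Riemannian $n$-manifold without boundary. The desired path $\Pa\subseteq\M$ is a smoothly embedded circle. Vector fields are smooth.
\end{assump}

We call $\M$ \emph{tame} if it is diffeomorphic to the interior of a compact manifold. This includes closed manifolds.

\begin{defn}\label{def_static}
The path $\Pa$ is \emph{globally followable} if it is a periodic orbit of a system $\dot\xi=X(\xi)$ on $\M$, every solution of which exists for all $t\ge0$ and satisfies $\dist(\xi(t),\Pa)\to0$.
\end{defn}

Such a field $X$ has no singular points. By isotopy extension, the property depends only on the isotopy class of $\Pa$.

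\begin{example}[Convergence without stability]\label{ex_jordan}
Let $A=\left[\begin{smallmatrix}i&1\\0&i\end{smallmatrix}\right]$, and on $\Sp^3\subseteq\C^2$ put $X(z)=Az-\mathrm{Re}\langle Az,z\rangle z$. The solutions are the normalizations of $e^{it}(z_1+tz_2,\,z_2)$, so all of them converge to the periodic orbit $z_2=0$. This orbit is unstable: a solution with $z_2=-\varepsilon z_1$ reaches the circle $z_1=0$ at time $1/\varepsilon$. The field descends to $SO(3)=\Sp^3/\{\pm1\}$, where the path consists of the rotations about a fixed axis.
\end{example}

\subsection{Vehicles with internal states}

The next definition allows headings, velocities and controller states. It also allows the path to intersect itself.

\begin{defn}\label{def_vehicle}
A continuous semiflow $\Psi$ on a connected manifold $\set Z$, possibly with boundary, is \emph{dissipative} if some compact set is met by every trajectory. A \emph{dissipative vehicle} on $\M$ consists of such a semiflow and a continuous map $\pi:\set Z\to\M$ that is surjective on fundamental groups. It \emph{follows} a smooth closed curve $\gamma:\R/\Z\to\M$ \emph{globally} if, for every $\xi\in\set Z$, there is a continuous function $\tau$ such that, as $t\to\infty$,
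\[
\tau(t)\to+\infty,\qquad \dist\big(\pi(\Psi^t\xi),\gamma(\tau(t))\big)\to0 .
\]
\end{defn}

The typical case is $\set Z=\M\times\set Y$, with $\pi$ the projection. The internal states need not converge, and no uniformity in $\xi$ is required. A field as in Definition~\ref{def_static} is a dissipative vehicle with $\set Z=\M$ that follows its periodic orbit globally. To obtain $\tau$, project a tubular neighborhood onto $\Pa$.

\begin{lemma}[Invariant compact sets]\label{lem_compact}
For a dissipative semiflow, every compact set lies in a compact positively invariant set.
\end{lemma}
\begin{proof}
Enlarge the given set to a compact set $\set K_0$ whose interior is met by every trajectory. Each point of $\set K_0$ is carried into this interior at some time $t\ge1$. By compactness these times can be chosen in one interval $[1,T]$. Then $\Psi([0,T]\times\set K_0)$ is positively invariant.
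\end{proof}

\section{Construction of globally convergent fields}\label{sec_construction}

\subsection{Fields with two terms}

Like the fields of \cite{yao}, ours have a propagation term and an orthogonal convergence term. The difference is that the potential need not extend continuously to the path.

\begin{lemma}[Two-term field]\label{lem_field}
Let $F:\M\setminus\Pa\to\R$ be smooth, without critical points, and with sublevel sets relatively compact in $\M$. Let $W$ be a vector field near $\Pa$ that is tangent to $\Pa$, is nowhere zero on $\Pa$, and satisfies $WF=0$ off $\Pa$. Then $\Pa$ is globally followable, in either direction.
\end{lemma}
\begin{proof}
Take a partition of unity $(\psi_i)$ on $\M\setminus\Pa$ with compact supports. Choose $\varepsilon_i>0$ so small that $\sum\varepsilon_i\psi_i\,\grad F$ converges on $\M$ with all derivatives, and put $\eta=\sum\varepsilon_i\psi_i$. Let $\beta$ be a cutoff function supported in the domain of $W$ and equal to $1$ near $\Pa$. The field
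\begin{equation}\label{eq_gvf}
X=\pm\beta W-\eta\,\grad F
\end{equation}
is smooth on $\M$ and has $\Pa$ as a periodic orbit.

Along any other trajectory, $F$ strictly decreases. The trajectory therefore stays in a compact set and has a nonempty limit set $\Omega$. If $y\in\Omega\setminus\Pa$, monotonicity gives $F(\xi(t))\to F(y)$. Thus $F$ is constant on the invariant set $\Omega\setminus\Pa$. Since $XF<0$ there, this set is empty.
\end{proof}

\begin{lemma}[Merging critical circles]\label{lem_merge}
Let $n\ge3$, and let $F:\M\to\R$ be smooth with compact sublevel sets. Suppose that its critical set is a compact subset of a connected open set $\set U$, which carries a free smooth circle action preserving $F$. Then the orbits of this action are globally followable, in either direction.
\end{lemma}
\begin{proof}
The quotient $\set U/\Sp^1$ is a connected manifold of dimension at least two. After a compactly supported perturbation, the function induced on it has finitely many critical points. They lie in the closed unit ball $\set B$ of a chart diffeomorphic to $\R^{n-1}$. The part of $\set U$ over this chart is equivariantly $\Sp^1\times\R^{n-1}$. Put $\Pa=\Sp^1\times\{0\}$.

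Choose a radial diffeomorphism $\R^{n-1}\setminus\{0\}\to\R^{n-1}\setminus\set B$ that is the identity outside a bounded set. It induces a diffeomorphism $\M\setminus\Pa\to\M\setminus(\Sp^1\times\set B)$ that commutes with the action near $\Pa$. The pullback of $F$ and the generator $W$ of the action satisfy Lemma~\ref{lem_field}. All orbits in $\set U$ are isotopic to $\Pa$.
\end{proof}

\begin{prop}[One additional angle]\label{prop_angle}
Let $\M$ be tame with $n\ge2$, and let $\gamma$ be a contractible smooth closed curve. Then some vector field on $\M\times\Sp^1$ is a dissipative vehicle that follows $\gamma$ globally.
\end{prop}
\begin{proof}
Take a function on $\M$ with compact sublevel sets and finitely many critical points, and pull it back to $\M\times\Sp^1$. By Lemma~\ref{lem_merge}, the circles $\{p\}\times\Sp^1$ are globally followable. The graphs of a null-homotopy of $\gamma$ form an isotopy from one of them to the graph $\{(\gamma(\theta),\theta)\}$. So this graph is globally followable, with $\dot\theta>0$ on it and hence near it. Take $\tau(t)$ to be a real lift of $\theta(t)$.
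\end{proof}

\subsection{Removing critical points along an arc}

Without an additional angle, the circle action has to be created. Let $n\ge3$. Use coordinates $(s,z)\in\R\times\C^m$ if $n=2m+1$, and $(s,v,z)\in\R\times\R\times\C^m$ if $n=2m+2$. For odd $n$, terms involving $v$ are omitted. The circle acts by $z\mapsto e^{i\theta}z$. Call a chart \emph{adapted} to $F$ if in it
\begin{equation}\label{eq_adapted}
F=f(s)+v^2+\sum_{i=1}^m c_i(s)|z_i|^2 .
\end{equation}
By the Morse lemma, a nondegenerate critical point has an adapted chart, unless it is a maximum and $n$ is even. We choose the chart so that $f$ has a minimum if the index is even, and a maximum if the index is odd.

A \emph{zigzag} is a smoothly embedded arc $\alpha:[0,1]\to\M$ for which $f=F\circ\alpha$ has two properties:
\begin{enumerate}
\item[(Z1)] each critical point of $f$ is a nondegenerate critical point of $F$, near which $\alpha$ is the $s$-axis of an adapted chart;
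\item[(Z2)] $f'(0)>0$, $f'(1)>0$ and $f(0)<f(1)$; if $n$ is even, also $f(0)<f(s)$ for all $s>0$.
\end{enumerate}

\begin{lemma}[Straightening a zigzag]\label{lem_zigzag}
Let $\alpha$ be a zigzag. Suppose that adapted charts with $s$-axis along $\alpha$ are given at finitely many interior points of $\alpha$, including all its critical points. Then $\alpha$ is the $s$-axis of a single adapted chart. If $n$ is even, the circle action of this chart agrees with the given actions near the given points.

For all small $\delta>0$, the function $F$ can be changed on a compact subset of the tube
\[
\set N_\delta=\{0<s<1,\ v^2+|z|^2<\delta\}
\]
so that it is still invariant on $\set N_\delta$, and its critical points in $\set N_\delta$ form a compact subset of $\{z\ne0\}$.
\end{lemma}
\begin{proof}
Reparametrize each given chart so that $s$ is the parameter of $\alpha$. Make the charts positively oriented, using $v\mapsto-v$ if $n$ is even and $z_1\mapsto\bar z_1$ if $n$ is odd. For even $n$ this does not change the actions. The germs of these charts now extend to tubular coordinates along all of $\alpha$.

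Extend the functions $c_i$ to $[0,1]$, and let $F_0$ be the right-hand side of \eqref{eq_adapted}. Then $F=F_0$ on $\alpha$ and near the given points. Elsewhere on $\alpha$ we have $\partial_sF\ne0$. The implicit function theorem gives a smooth function $s'(s,v,z)$ with $F(s',v,z)=F_0(s,v,z)$, and with $s'=s$ on $\alpha$ and near the given points. This change of coordinates produces the adapted chart. For small $\delta$, all critical points in the closure of $\set N_\delta$ lie on $\alpha$.

By (Z2) there is a function $\bar f$ with $\bar f'>0$ that equals $f$ near $0$ and $1$. If $n$ is even we can also arrange $\bar f\le f$: keep $\bar f$ close to $f(0)$ until the last interval on which $f$ increases. Let $\beta$ be nonincreasing, equal to $1$ near $0$ and to $0$ on $[\delta/2,\infty)$. Put
\[
F_1=F+\beta(v^2+|z|^2)\,(\bar f(s)-f(s)).
\]
On $\{z=0\}$, the derivative $\partial_vF_1=2v\,(1+\beta'\cdot(\bar f-f))$ vanishes only if $v=0$. On $\alpha$ we have $\partial_sF_1=\bar f'>0$. Hence $F_1$ has no critical points on $\{z=0\}$. It has none on the boundary of the tube, near which it equals $F$.
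\end{proof}

\subsection{Contractible paths}

\begin{theorem}[Contractible paths for $n\ge4$]\label{thm_high}
Let $n\ge4$ and let $\Pa$ be contractible in $\M$. Then $\Pa$ is globally followable if and only if $\M$ is tame and $\chi(\M)=0$. These two conditions are necessary for every $n$ and every $\Pa$.
\end{theorem}
\begin{proof}
\textbf{Step 1 (necessity):} By Lemma~\ref{lem_compact}, $\Pa$ has a compact positively invariant neighborhood $\set K$. Every trajectory enters its interior, so every compact set is carried into $\set K$ in finite time. Hence $\bigcap_{t\ge0}\Psi^t(\set K)$ attracts compact sets uniformly and is globally asymptotically stable. It has a smooth proper Lyapunov function $V$ \cite{wilson69}. The set $\{V\le1\}$ is a compact manifold, possibly without boundary, whose interior is diffeomorphic to $\M$. The field $-X$ points outward on its boundary and has no zeros. The Poincar\'e--Hopf theorem gives $\chi(\M)=0$.

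\textbf{Step 2 (prepare the extrema):} Now let $\M$ be tame with $\chi(\M)=0$. Choose a Morse function $F$ with compact sublevel sets and finitely many critical points. We may assume that it has exactly one local minimum $o$, and that it has one local maximum $o'$ if $\M$ is closed and none otherwise \cite{milnor}. For even $n$ we modify $F$ near these points and define compact sets $\set J_-$ and $\set J_+$. In all cases where such a set is not defined, it is empty.

Let $n$ be even, and write $w=(s,v)$. Let $\beta$ be nonincreasing, equal to $1$ near $0$ and to $0$ on $[r^2,\infty)$, where $r$ is small. In a Morse chart at $o$, replace $F$ by
\[
F(o)+|w|^2+|z|^2-2|z|^2\beta(|w|^2+|z|^2).
\]
This function is invariant, and its radial derivative in $w$ is positive for $w\ne0$. Its critical points in the chart therefore lie in $\set J_-=\{w=0,\ |z|\le r\}$. The point $o$ is now nondegenerate of index $2m$, and the chart is adapted near it.

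At $o'$ make the same change to $-F$. Then $o'$ has index $2$, and the other critical points in that chart lie in a shell $\{w=0,\ r'\le|z|\le r\}$ with $r'>0$. Let $\set J_+$ be the union of this shell and the hemisphere
\[
\{s\ge0,\ s^2+|z_1|^2=r'^2,\ v=z_2=\dots=z_m=0\}.
\]
The set $\set J_+$ is connected and invariant, and it misses $o'$. It contains the regular point $j=(r',0,0)$. Replacing the coordinate $s$ by $F-v^2$ gives an adapted chart at $j$ with the same action and the same $s$-axis. Both $\set J_-$ and $\set J_+$ have codimension at least two.

Call the critical points of the original function \emph{old}. They are still nondegenerate, and their indices have kept their parity. Each now has an adapted chart. Fix one at each, using the chart above at $o$. The two halves of its $s$-axis will be called \emph{half-axes}.

\textbf{Step 3 (add critical points):} An arc is \emph{descending} if $F$ has negative derivative along it, except that it may begin or end at a critical point along a half-axis. We use two observations. First, from any point of a connected regular level, a descending arc can reach any point of a slightly lower level. Second, a descending arc can always be steered past a nondegenerate critical point of positive index. It can also be steered past the critical points in $\set J_+$, by moving radially in $w$.

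Choose $a<c$ such that all levels in and near $[a,c]$ are spheres in the Morse chart at $o$, surrounding the region modified there. By the second observation, every regular point above level $a$ is joined to that level by a descending arc.

Let $x_1,\dots,x_k$ be the old points of even index other than $o$. Since $\chi(\M)=0$, there are $k+1$ old points of odd index. On each of the $2k$ half-axes at the $x_i$, mark a point close to $x_i$. Through each marked point draw a descending arc that crosses the half-axis there and ends on level $a$. By general position, these arcs are disjoint and miss the old points, the set $\set J_+$ and the rest of the half-axes. They have thin disjoint tubes of the form $D^{n-1}\times[a,b]$, on which $F$ is the second coordinate.

In each tube create a cancelling pair of critical points of indices $2$ and $3$. Lower the first along its descending disk to the level $(a+c)/2$. Raise the second along its ascending disk to a level above the marked point. These standard modifications \cite[Sections 4 and 8]{milnor} are supported inside the tube. Passing a critical point of index $2$ changes a level by surgery on a circle, which preserves connectedness because $n\ge4$. Hence the levels within each tube between its two critical values are connected, and so is the whole level $c$. Fix adapted charts at the new points.

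\textbf{Step 4 (draw a zigzag):} The two observations give the following arcs.
\begin{itemize}
\item Each half-axis at $x_i$ enters its tube, and continues to an ascending arc that ends at the new point of index $3$.
\item Every half-axis at a point of odd index continues to a descending arc that reaches level $c$. So does the $s$-axis at $j$, if $j$ is defined.
\item From any point of level $c$ one can descend to $o$, or to any new point of index $2$, arriving along either half-axis.
\item From any point of level $c$ one can descend to a regular point $y\notin\set J_-$ with $F(y)<a$. For even $n$ we can have $F(y)<F(o)$: move radially in $w$, with $z\ne0$ small.
\end{itemize}

Call $o$ and the new points of index $2$ \emph{valleys}; there are $2k+1$ of them. Call a \emph{peak} either an old point of odd index, or an arc that runs from a new point of index $3$ down to $x_i$ and up to the other such point. There are $2k+1$ peaks. Start at $y$ and pass alternately over a peak and through a valley, using each once. After the last valley, ascend to level $c$ or, if $j$ is defined, to a point just beyond $j$ along its $s$-axis.

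By general position we obtain an embedded arc $\alpha$ that meets $\set J_-\cup\set J_+$ only at $o$ and $j$. It is a zigzag, and it contains all old and new points.

\textbf{Step 5 (merge):} Apply Lemma~\ref{lem_zigzag}, including the chart at $j$ among the given charts. Take the union of $\set N_\delta$ and thin invariant connected neighborhoods of $\set J_\pm$. If all are thin enough, they overlap only near $o$ and $j$, where the actions agree. So the union is connected and carries a circle action that preserves the modified function.

Remove the fixed set, which has codimension $2m\ge2$. The remaining open set $\set U$ is connected, its action is free, and it contains the whole critical set, which is compact. Its orbits are contractible in $\M$, and by Lemma~\ref{lem_merge} they are globally followable. For $n\ge4$, homotopic embedded circles are isotopic. Hence $\Pa$ is globally followable.
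\end{proof}

Step 3 is not available for $n=3$, but lens spaces do not need it. A knot is \emph{trivial} if it bounds an embedded disk.

\begin{prop}[Lens spaces]\label{prop_lens}
The trivial knot in a lens space is globally followable.
\end{prop}
\begin{proof}
A genus one Heegaard splitting gives a Morse function with four critical points $x_0,\dots,x_3$, where $x_i$ has index and value $i$. Its regular levels are connected. So there is a zigzag that starts below level $1$, ascends to $x_1$, descends to $x_0$, ascends to $x_3$, descends to $x_2$, and ends just above level $2$. Apply Lemma~\ref{lem_zigzag}, and then Lemma~\ref{lem_merge} with $\set U=\set N_\delta\setminus\{z=0\}$. The orbits bound embedded disks in $\set N_\delta$.
\end{proof}

\begin{remark}
By \cite{moulay,yao}, a path that attracts every trajectory is unstable unless the state space is homotopy equivalent to a circle. We make no claim of robustness for the fields constructed here.
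\end{remark}

\section{An obstruction from the fundamental group}\label{sec_obstruction}

\subsection{Progress in a covering space}

Let $\Psi$ be a dissipative semiflow on $\set Z$, and let $\pi_1(\set Z)$ map onto a finitely generated group $G$. Let $\tilde{\set Z}$ be the associated connected covering space, with deck group $G$ and lifted semiflow $\tilde\Psi$.

Choose a set $\set D\subseteq\tilde{\set Z}$ with exactly one point over each point of $\set Z$, whose part over any compact set is relatively compact. Define $[x]\in G$ by $x\in[x]\set D$. Then $[ax]=a[x]$, and $[\,\cdot\,]$ takes finitely many values on each compact set. The element
\[
a_t(x)=[\tilde\Psi^t x]
\]
records the position of a lifted trajectory.

Let $\set K\subseteq\set Z$ be compact and positively invariant. For $x$ over $\set K$, the point $a_t(x)^{-1}\tilde\Psi^tx$ stays in a fixed compact set. Flowing that set for a time $T$, or enlarging it to a compact neighborhood, gives constants $L_T$ and $L$ such that
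\begin{align}
|a_t(x)^{-1}a_{t+u}(x)|&\le L_T &&\text{for } 0\le u\le T,\label{eq_time}\\
|a_t(x)^{-1}a_t(y)|&\le L &&\text{for } y \text{ near } x.\label{eq_space}
\end{align}
In \eqref{eq_space} the neighborhood depends on $x$ and $t$, but $L$ does not.

Although convergence to the path is not uniform, progress measured by a quasimorphism is. For homomorphisms this goes back to Schwartzman \cite{schwartzman}.

\begin{lemma}[Uniform progress]\label{lem_progress}
Let $q$ be a quasimorphism with $q(a_t(x))\to+\infty$ for every $x\in\tilde{\set Z}$. Then for each compact subset of $\tilde{\set Z}$ there are $c,C>0$ such that $q(a_t(x))\ge ct-C$ for all $x$ in it and all $t\ge0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_compact}, the subset lies over a compact positively invariant set $\set K$. The element $b_t(\xi)=a_0(x)^{-1}a_t(x)$ depends only on the projection $\xi$ of $x$, and
\[
b_{t+u}(\xi)=b_t(\xi)\,b_u(\Psi^t\xi).
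\]
By hypothesis $q(b_t(\xi))\to+\infty$. Apply \eqref{eq_space} at times $0$ and $t$. It follows that each $\xi\in\set K$ has a time $t_\xi\ge1$ and a neighborhood on which $q(b_{t_\xi})\ge\Delta+1$.

Cover $\set K$ by finitely many such neighborhoods, and let $T$ be the largest of their times. A trajectory segment of duration $t$ in $\set K$ then splits into $k\ge t/T-1$ segments with $q\ge\Delta+1$, and a remainder of duration at most $T$. Each concatenation loses at most $\Delta$, and \eqref{eq_time} bounds the contribution of the remainder. Hence $q(b_t)\ge k-C'$ on $\set K$. Finally, $a_0$ takes finitely many values on the given subset.
\end{proof}

The next lemma is modelled on the continuity of endpoint maps of quasigeodesic flows; see \cite{calegariqg}.

\begin{lemma}[Uncountably many endpoints]\label{lem_endpoints}
In Lemma~\ref{lem_progress}, suppose also that $G$ is relatively hyperbolic. Then $e(x)=\lim_{t\to\infty}a_t(x)$ exists in $\partial_\kappa G$ for every $x$, and $e$ takes uncountably many values.
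\end{lemma}
\begin{proof}
Since $q$ is bounded by a multiple of the word length, Lemma~\ref{lem_progress} gives $|a_t(x)|\ge c't-C'$, uniformly on compact sets. Apply \eqref{eq_floyd} and \eqref{eq_time} to consecutive time intervals of length one. The resulting series converges geometrically. So $a_t(x)$ converges to a point $e(x)\in\partial_\kappa G$, uniformly on compact sets.

Fix $x$ and a compact neighborhood of it. For large $t$, the point $a_t(y)$ is close to $e(y)$ throughout this neighborhood. By \eqref{eq_floyd} and \eqref{eq_space}, it is also close to $a_t(x)$ when $y$ is close enough to $x$. Thus $e$ is continuous.

The image of $e$ is therefore connected. It is $G$-invariant, because $e(ax)=ae(x)$. A countable connected metric space is a single point, and Fact~\ref{fact_floyd} excludes an invariant point.
\end{proof}

\subsection{Impossibility of global following}

\begin{theorem}[Obstruction without stability]\label{thm_group}
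Let $\pi_1(\M)$ map onto a relatively hyperbolic group $G$, and let $g\in G$ be the image of a closed curve $\gamma$. If some quasimorphism of $G$ is nonzero on $g$, then no dissipative vehicle follows $\gamma$ globally.
\end{theorem}
\begin{proof}
Choose $q$ with $q(g)>0$, and suppose that such a vehicle exists. The group $\pi_1(\set Z)$ also maps onto $G$, so $\pi$ lifts to an equivariant map $\tilde\pi:\tilde{\set Z}\to\tilde\M$ of the two $G$-coverings. Lift $\gamma$ so that $\tilde\gamma(u+1)=g\tilde\gamma(u)$.

Fix $x\in\tilde{\set Z}$ over $\xi$. For large $t$, a unique shortest geodesic joins $\pi(\Psi^t\xi)$ to $\gamma(\tau(t))$, and it depends continuously on $t$. Lifting these geodesics gives one element $b\in G$ such that
\[
\dist\big(\tilde\pi(\tilde\Psi^tx),\,b\tilde\gamma(\tau(t))\big)\to0 .
\]
Put $k(t)=\lfloor\tau(t)\rfloor$. Both $(bg^{k(t)})^{-1}$ and $a_t(x)^{-1}$ carry $\tilde\pi(\tilde\Psi^tx)$ into a fixed compact set. Since $G$ acts properly, $(bg^{k(t)})^{-1}a_t(x)$ stays in a finite set.

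It follows that $q(a_t(x))=k(t)q(g)+O(1)\to+\infty$, so Lemma~\ref{lem_endpoints} applies. The function $k(t)$ takes every large integer value, and hence $e(x)=\lim_{k\to\infty}bg^k$ by \eqref{eq_floyd}. This limit depends only on $b$. So $e$ takes countably many values, contrary to Lemma~\ref{lem_endpoints}.
\end{proof}

\begin{coroll}[Obstacles]\label{cor_obstacles}
Let $\M$ be tame, with $\pi_1(\M)$ torsion-free, hyperbolic and not cyclic. For example, let $\M$ be the plane minus $k$ disjoint closed disks, $2\le k<\infty$. A smooth closed curve is followed globally by some dissipative vehicle if and only if it is contractible in $\M$.
\end{coroll}
\begin{proof}
Combine Theorem~\ref{thm_group}, Fact~\ref{fact_qm} and Proposition~\ref{prop_angle}.
\end{proof}

\begin{coroll}[All paths for $n\ge4$]\label{cor_hyperbolic}
Let $n\ge4$, and let $\pi_1(\M)$ be either trivial, or torsion-free, hyperbolic and not cyclic. Then $\Pa$ is globally followable if and only if $\Pa$ is contractible, $\M$ is tame and $\chi(\M)=0$.
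\end{coroll}
\begin{proof}
Combine Theorems~\ref{thm_high} and \ref{thm_group} with Fact~\ref{fact_qm}.
\end{proof}

\section{Knotted paths in three-manifolds}\label{sec_knots}

\subsection{The classification}

In this section $\M$ is closed and $n=3$. The \emph{exterior} $\E$ of $\Pa$ is the complement of an open tubular neighborhood. The \emph{meridian} $\mu$ is the essential simple closed curve on the torus $\partial\E$ that bounds a disk in the tube. The kernel of $H_1(\partial\E;\R)\to H_1(\E;\R)$ is a line, spanned by a primitive integral class $\lambda$.

\begin{defn}
The path $\Pa$ is of \emph{product type} if $\E$ is obtained from $\Sigma\times\Sp^1$ by gluing all but one of its boundary tori together in pairs, and the circles $\{p\}\times\Sp^1$ on the remaining torus are not meridians. Here $\Sigma$ is a compact connected oriented surface, and the number of pairs may be zero.
\end{defn}

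A path whose exterior is a solid torus is of product type, since a solid torus has product structures with infinitely many boundary slopes.

\begin{defn}
The path $\Pa$ is \emph{degenerate} if $\E$ contains a properly embedded oriented disk or annulus whose boundary is homologous in the tube to a nonzero multiple of $\Pa$.
\end{defn}

Degenerate paths are the knots of rational genus zero. By \cite[Theorem 2.11]{calegarigordon} they are of three kinds:
\begin{itemize}
\item trivial knots;
\item cores of genus one Heegaard splittings of lens space summands;
\item certain fibers of Seifert submanifolds whose base is a M\"obius band, in which case $\M$ contains a Klein bottle.
\end{itemize}

\begin{lemma}[Detecting the longitude]\label{lem_longitude}
If $\Pa$ has finite order in $H_1(\M;\Z)$ and is not degenerate, then some quasimorphism of $\pi_1(\E)$ is nonzero on $\lambda$.
\end{lemma}
\begin{proof}
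Consider compact oriented surfaces $S$ mapped into $\E$ whose boundary wraps $k\ge1$ times in total around $\lambda$. Let $\chi^-(S)$ be the Euler characteristic after disk and sphere components are discarded. By Bavard duality \cite{bavard,scl}, it suffices to bound $-\chi^-(S)/k$ away from zero. Gabai's theorem \cite[Corollary 6.18]{gabai} states that $-\chi^-(S)$ is at least the Thurston norm of $[S]\in H_2(\E,\partial\E)$. By \cite[Lemma 2.9]{calegarigordon}, this norm is at least $2k$ times the rational genus of $\Pa$, which is positive.
\end{proof}

\begin{theorem}[Classification for $n=3$]\label{thm_three}
In a closed oriented three-manifold, every path of product type is globally followable. Conversely, a globally followable path that is not degenerate is of product type.
\end{theorem}
\begin{proof}
\textbf{Step 1 (construct the field):} Let $\Pa$ be of product type. Identify its tube with $\Sp^1\times D^2$, with longitude $\ell$. The circle factor on $\partial\E$ has class $p\ell+p'\mu$, where $p\ne0$ and $p,p'$ are coprime. Its rotation therefore extends over the tube as
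\[
(u,z)\mapsto(e^{ip\theta}u,\,e^{ip'\theta}z).
\]
This action is free off $\Pa$, and its generator $W$ is nonzero on $\Pa$. So $\M\setminus\Pa$ is glued from $\Sigma^*\times\Sp^1$, where $\Sigma^*$ is $\Sigma$ with its unpaired boundary circle replaced by a puncture.

Fill the puncture and choose a Morse function on the resulting surface. Near the two boundary circles of each pair, require it to equal the collar coordinate and minus the collar coordinate, respectively. Remove a closed interior disk that contains all its critical points. What remains is diffeomorphic to $\Sigma^*$ by a map that is the identity near the boundary. We obtain a function on $\Sigma^*$ without critical points. Its pullback glues to a function $F$ on $\M\setminus\Pa$, and Lemma~\ref{lem_field} applies.

\textbf{Step 2 (blow up the path):} From now on, let $\Pa$ be non-degenerate and let $X$ be as in Definition~\ref{def_static}, with period one. Replace $\Pa$ by its torus of normal directions. The result is $\E$, and polar coordinates show that $X$ lifts to a smooth field on $\E$ tangent to $\partial\E$. Every trajectory converges to $\partial\E$.

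The flow on $\partial\E$ is the suspension of a circle diffeomorphism. In the universal cover of this torus, its displacement in time $t$ is $t\sigma+O(1)$, uniformly in the starting point. Here
\[
\sigma=\ell+\rho\mu\in H_1(\partial\E;\R)
\]
and $\rho$ is the rotation number. A trajectory converging to $\partial\E$ satisfies nearly the same estimate on all late time intervals of any fixed length. Its displacement in a collar is therefore $t\sigma+o(t)$.

Use the notation of Section~\ref{sec_obstruction} with $\set Z=\E$ and $G=\pi_1(\E)$. Let $\iota:\Z^2=\pi_1(\partial\E)\to G$ be induced by inclusion. For each $x\in\tilde\E$ there are $b\in G$ and $u(t)\in\Z^2$ such that
\begin{equation}\label{eq_boundary}
u(t)=t\sigma+o(t),\qquad |(b\,\iota u(t))^{-1}a_t(x)|=O(1).
\end{equation}
For any quasimorphism $q$, the map $q\circ\iota$ is additive, so $q(\sigma)$ is defined by linear extension. Call $q$ \emph{positive} if $q(\sigma)>0$. By \eqref{eq_boundary}, Lemma~\ref{lem_progress} applies to every positive $q$. Apply it on the closure of $\set D$ and translate by $G$. This gives $c,C>0$, depending on $q$, with
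\begin{equation}\label{eq_drift}
q(a_t(x))\ge q([x])+ct-C\qquad(x\in\tilde\E,\ t\ge0).
\end{equation}

A positive $q$ exists. If $\sigma\ne0$ in $H_1(\E;\R)$, take a homomorphism. Otherwise $\sigma$ is a multiple of $\lambda$. Then $\lambda\ne\pm\mu$, so $\Pa$ has finite order in homology, and Lemma~\ref{lem_longitude} applies.

\textbf{Step 3 (reduce to a graph manifold):} Suppose that $G$ is relatively hyperbolic. If $x$ and $x'$ have the same $b$ in \eqref{eq_boundary}, then $|a_t(x)^{-1}a_t(x')|=o(t)$, while $|a_t(x)|$ grows linearly by \eqref{eq_drift}. By \eqref{eq_floyd}, $e(x)=e(x')$. So $e$ takes countably many values, contrary to Lemma~\ref{lem_endpoints}.

Thus $G$ is not relatively hyperbolic. Its abelianization is infinite, so $G\ne\Z_2*\Z_2$, and $G$ is not a nontrivial free product. By the Poincar\'e conjecture (see \cite{afw}), $\E$ is irreducible. If $\partial\E$ is compressible, then $\E$ is a solid torus and we are done. Assume that it is incompressible. By Fact~\ref{fact_jsj}, $\E$ is a graph manifold.

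\textbf{Step 4 (show that $\sigma\ne0$ in $H_1(\E;\R)$):} Suppose not, and take a positive $q$. Then $q(\lambda)\neq0$. Choose a homomorphism $\varphi:G\to\R$ that is nonzero on $\pi_1(\partial\E)$. It vanishes on $\lambda$ and on $\sigma$. Hence $q+c'\varphi$ is positive for every $c'\in\R$.

We first find a Seifert piece $\E'$, with regular fiber $h'$ and a boundary torus $\set T$, such that $\varphi(h')\ne0$ and $q,\varphi$ are linearly independent on $\pi_1(\set T)$. Let $\E_1$ be the piece containing $\partial\E$, with fiber $h$. If $\varphi(h)\ne0$, take $\E'=\E_1$ and $\set T=\partial\E$.

If $\varphi(h)=0$, then $h=\lambda^{\pm1}$ and $q(h)\ne0$. So $h$ is not conjugate to its inverse, and the base of $\E_1$ is orientable. On $\E_1$, the homomorphism $\varphi$ factors through the orbifold group of the base and vanishes on its torsion. Its values on the boundary circles of the base therefore add up to zero. Hence $\varphi$ is nonzero on a second boundary torus $\set T$ of $\E_1$. On $\set T$ the functions $q$ and $\varphi$ are independent, since $q(h)\ne0=\varphi(h)$. Take $\E'$ to be the piece on the other side of $\set T$. Its fiber is not parallel to $h$, so $\varphi(h')\ne0$.

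The piece $\E'$ is not the twisted interval bundle over the Klein bottle. Otherwise a nontrivial element of $\pi_1(\set T)$ would be conjugate to its inverse, and both $q$ and $\varphi$ would vanish on it. So the base orbifold of $\E'$ is hyperbolic. Choose $c'$ so that $q'=q+c'\varphi$ vanishes on $h'$. Then $q'$ is positive and is not identically zero on $\pi_1(\set T)$. Put $Q(x)=q'([x])$.

We now build a wall in $\tilde\E$ on which $Q$ is bounded above. A component over $\E'$ has the form $\tilde\Sigma\times\R$, where $\tilde\Sigma$ is the universal cover of the base and $h'$ translates the second factor. Infinitely many of its boundary planes cover $\set T$. Choose four of them, $\Pi_1,\dots,\Pi_4$, in cyclic order. On each $\Pi_i$, the function $Q$ is within bounded distance of a nonconstant linear function that is constant along the fibers.

Join $\Pi_1$ to $\Pi_3$ by a strip $\alpha\times\R$, where $\alpha$ is a compact properly embedded arc in $\tilde\Sigma$. The function $Q$ is bounded on the strip, because $\langle h'\rangle$ acts cocompactly on it and $q'(h')=0$. The strip cuts each of $\Pi_1$ and $\Pi_3$ into two half-planes, and $Q$ is bounded above on one of the two. Let $\set W$ be the union of the strip and these two half-planes. Then $Q$ is bounded above on $\set W$. The lifted pieces are arranged in a tree, and whatever lies beyond $\Pi_1$ or $\Pi_3$ can be entered, without meeting $\set W$, from only one side of the strip. Hence $\set W$ separates $\Pi_2$ from $\Pi_4$ in $\tilde\E$.

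The function $Q$ is unbounded above on $\Pi_2$ and $\Pi_4$. By \eqref{eq_drift} for $q'$, there are points $x_2\in\Pi_2$ and $x_4\in\Pi_4$ whose forward trajectories never meet $\set W$. Join them by a path. By \eqref{eq_drift} again, the image of this path under $\tilde\Psi^t$ misses $\set W$ for large $t$. Together with the two trajectory segments, it joins $x_2$ to $x_4$ in $\tilde\E\setminus\set W$. This is a contradiction.

\textbf{Step 5 (find a cross-section):} We argue as in \cite{schwartzman,fried}. By Step 4 there is a surjective homomorphism $\varphi:G\to\Z$ with $\varphi(\sigma)>0$. Represent it by a closed one-form $\omega$. By \eqref{eq_drift}, the cohomologous form $\frac1T\int_0^T(\Psi^t)^*\omega\,dt$ is positive on $X$ for large $T$. It defines a fibration $\E\to\Sp^1$ whose fiber $\set S$ is a compact connected oriented cross-section.

The return map $R:\set S\to\set S$ preserves orientation. It has no interior periodic point, since all trajectories converge to $\partial\E$. It permutes the boundary circles transitively, since $\partial\E$ is connected. The surface $\set S$ is not a disk, because $\E$ is not a solid torus. If it were an annulus, $R$ would exchange the boundary circles and have Lefschetz number $2$, giving an interior fixed point. Hence $\chi(\set S)<0$.

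The group $G$ acts on the space of lifted trajectories, which is the universal cover $\tilde{\set S}$. An element $a$ acts as a lift of $R^{-\varphi(a)}$, and all lifts of powers of $R$ arise in this way. Attach open collars to the boundary lines of $\tilde{\set S}$ to obtain a plane, and extend $a$ as a product on them. Fact~\ref{fact_brouwer} then gives:
\begin{itemize}
\item[$(*)$] if $\varphi(a)\ne0$ and $a$ has a periodic point in $\tilde{\set S}$, then $a$ has a fixed point on a boundary line of $\tilde{\set S}$.
\end{itemize}

\textbf{Step 6 (identify the exterior):} Take $R_0$, $k$ and the components $\set S_i$ from Fact~\ref{fact_nielsen}. The lifts of powers of $R_0$ give a second action of $G$ on $\tilde{\set S}$, which we call the \emph{model action}. The two actions permute the boundary lines in the same way. Let $\tilde{\set S}_i$ be a component over $\set S_i$.

\emph{There is only one Seifert piece.} Let $a_i\in G$ act in the model as the lift of $R_0^k$ that is the identity on $\tilde{\set S}_i$. On each adjacent component it acts as a nontrivial deck transformation along the separating strip. It preserves no other boundary line of that component, and so no boundary line of $\tilde{\set S}$ outside $\tilde{\set S}_i$. By Fact~\ref{fact_nielsen} and $(*)$, in the original action $a_i$ has a fixed point on a boundary line. This line must belong to $\tilde{\set S}_i$.

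Hence every $\set S_i$ meets $\partial\set S$, and $R_0$ permutes the $\set S_i$ transitively. Their mapping torus is a connected Seifert manifold $\E_1$, fibered by the orbits of the suspension of $R_0$. The fixed point also gives a closed trajectory of $X$ on $\partial\E$ that is parallel there to the fiber. This trajectory covers $\Pa$, so the fiber is not a meridian.

\emph{There are no exceptional fibers.} An exceptional fiber would give an element $a$ with $\varphi(a)\ne0$ that acts in the model as a nontrivial periodic rotation of some $\tilde{\set S}_i$. Such a rotation preserves no boundary line of $\tilde{\set S}_i$, and hence none of $\tilde{\set S}$. But a nonzero power of $a$ is a power of $a_i$. So $a$ has a periodic point in the original action, contrary to $(*)$.

\emph{No annulus is flipped.} Suppose that a power of $R_0$ preserves one of the annuli and exchanges its sides. Let $d\in\pi_1(\set S)$ be its core. Then $ada^{-1}=d^{-1}$ for some $a$ with $\varphi(a)\ne0$. In the original action, $a$ induces an orientation-preserving homeomorphism of the open annulus $(\mathrm{int}\,\tilde{\set S})/\langle d\rangle$ that exchanges its ends. Its extension to the sphere has a fixed point, which is not an end. This gives an interior periodic point of $R$, a contradiction.

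Thus $\E_1$ is an oriented circle bundle over an oriented surface $\Sigma$ with boundary, so $\E_1=\Sigma\times\Sp^1$. The mapping tori of the annuli are thickened tori that join its boundary components, other than $\partial\E$, in pairs. Hence $\Pa$ is of product type.
\end{proof}

\subsection{The three-sphere and the rotation group}

\begin{coroll}[Complete lists]\label{cor_so3}
A path in $\Sp^3$ is globally followable if and only if it is unknotted. A path in $SO(3)$ is globally followable if and only if it is a trivial knot or is isotopic to the circle of rotations about a fixed axis.
\end{coroll}
\begin{proof}
The listed paths are globally followable by Example~\ref{ex_jordan} and Proposition~\ref{prop_lens}.

For the converse, note that $H_1(\M;\R)=0$ for both manifolds. A glued pair of tori, or a handle of $\Sigma$, would give a nonseparating torus in $\M$. So the exterior of a path of product type is a solid torus. By Theorem~\ref{thm_three}, a globally followable path is therefore either degenerate or the core of a genus one Heegaard splitting.

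Both manifolds are prime, and neither contains a Klein bottle \cite{bredonwood}. So a degenerate path is either trivial or again such a core. Genus one splittings of these manifolds are standard \cite{bonahonotal}. Their cores are unknots in $\Sp^3$, and are isotopic to projective lines in $SO(3)=\R P^3$. The rotations about a fixed axis form a projective line.
\end{proof}

\section{Examples}\label{sec_examples}

In the first example, a robot moves in the plane among two disk obstacles. The fundamental group is free on loops $a$ and $b$ around them. By Corollary~\ref{cor_obstacles}, no dissipative vehicle globally follows a circle around one obstacle, or a figure eight around both. This includes unicycles and vehicles with inertia, under any autonomous dynamic feedback that yields a dissipative continuous semiflow. The same is true of a path in the class $aba^{-1}b^{-1}$, although its winding number about each obstacle is zero.

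In the second example, a fully actuated planar body moves in the same workspace $\set F$, so that $\M=\set F\times\Sp^1$. It is to trace a smooth simple closed curve that encloses no obstacle, with its heading tangent to the curve. Isotope the curve to a small round circle. The path in $\M$ then becomes the graph of a contractible loop over the heading angle. By the proof of Proposition~\ref{prop_angle} it is globally followable, in spite of the obstacles and with no controller state.

In the third example, $\M$ is $\R^3$ minus $k\ge0$ disjoint closed balls. Here $\chi(\M)=k+1$, so no path is globally followable by Theorem~\ref{thm_high}. However, $\M$ is simply connected. With one additional angle, every smooth closed curve can be followed globally, however it is knotted.

In the fourth example we compare closed manifolds. A trefoil is not globally followable in $\Sp^3$, nor is a trefoil tied inside a ball in $SO(3)$. Every path in $\Sp^5$ is globally followable, and none in $\Sp^4$ is. In the joint space $\mathbb T^n$ of an arm with $n\ge4$ revolute joints, every contractible path is globally followable. In a closed oriented hyperbolic five-manifold, exactly the contractible paths are.

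\section{Conclusions and future work}

When stability is not required, the homotopy type of the circle no longer decides whether all trajectories can converge to a closed path. For contractible paths in dimension at least four, the only conditions are tameness and zero Euler characteristic. Among two or more planar disk obstacles, non-contractible paths cannot be followed globally by any dissipative vehicle. In closed oriented three-manifolds, a non-degenerate path is globally followable exactly when it is of product type.

Two classification problems remain. Outside $\Sp^3$ and $SO(3)$, we have settled only some degenerate knots; for instance, we do not know whether a trivial knot in a closed hyperbolic three-manifold is globally followable. In higher dimensions, we have no complete criterion for non-contractible paths when the fundamental group is arbitrary. In addition, our constructions assume full actuation, and it is open which of them can be realized under nonholonomic constraints.

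\end{document}
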